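\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbb{P}}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Coresets for Classification -- A First Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mai, Musco, and Rao that $\tilde O(d\cdot\mu(X)^2/\epsilon^2)$ points, sampled by $\ell_1$ Lewis weights, form a $(1\pm\epsilon)$ relative error coreset for the logistic loss, the hinge loss, and any other nice hinge function. We subtract the permitted error from the sampling error before maximizing over classifiers. The resulting maximum has exponentially small expectation, so Markov's inequality handles classifiers of all relevant scales at once. The proof needs no high moment estimates, no dyadic decomposition, and no subspace embedding theorem. From the Lewis weights it uses only their defining equation.
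\end{abstract}

\section{Introduction}

A coreset is a small weighted sample that can stand in for a dataset during training. We consider coresets for \emph{linear classification}. The input is a matrix $X\in\R^{n\times d}$ with rows $x_1,\ldots,x_n$, whose signs have been flipped to absorb the labels. A classifier $\beta\in\R^d$ has cost $F(\beta)=\sum_{i=1}^n f(\ip{x_i}{\beta})$, where $f$ may be the logistic loss $\ln(1+e^z)$, the hinge loss $\max(0,1+z)$, or $\relu(z)=\max(0,z)$. Indices $i_1,\ldots,i_m$ with weights $w_1,\ldots,w_m$ form a \emph{relative error coreset} if
\begin{align}\label{eq:rel}
\Big|\sum_{j=1}^m w_j\, f(\ip{x_{i_j}}{\beta})-F(\beta)\Big|\le\epsilon\cdot F(\beta)\qquad\text{for all }\beta\in\R^d.
\end{align}
Worst case inputs have no small coreset, so bounds are stated in terms of the following parameter of Munteanu, Schwiegelshohn, Sohler, and Woodruff. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, entrywise for vectors.

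\begin{definition}[Complexity Measure \cite{MSSW18}]\label{def:mu}
$\displaystyle\mu(X)=\sup_{X\beta\ne0}\ \norm{(X\beta)^+}_1\big/\norm{(X\beta)^-}_1$.
\end{definition}

Mai, Musco, and Rao \cite{MMR21} proved that \eqref{eq:rel} holds for $\tilde O(d\cdot\mu(X)^2/\epsilon^2)$ independent draws from a mixture of the $\ell_1$ Lewis weights and the uniform distribution. Their theorem covers every \emph{nice hinge function} (Def.~\ref{def:nice}), convex or not.

\subsection{Our Results}

We reprove this theorem, in both its additive form (Theorem~\ref{thm:hinge}) and its relative form (Corollary~\ref{cor:hinge}), for the same losses and the same sampling scheme. For a fixed loss and failure probability $\delta$, we obtain
\[
m=O\Big(\frac{d\cdot\mu(X)^2}{\epsilon^2}\log\frac{d\cdot\mu(X)}{\epsilon\delta}\Big).
\]
This is the bound of \cite{MMR21} with a $\log\log n$ term removed. The contribution is the proof, which is compared with earlier ones in Table~\ref{tab:comp}.

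\begin{table}[h]
\small\centering
\begin{tabular}{l|p{9.2cm}|l}
\textbf{Loss} & \textbf{Ingredients} & \textbf{Ref.}\\ \hline
nice hinge & Expectation of a penalized maximum, scalar Chernoff bound, Markov's inequality & Cor.~\ref{cor:hinge}\\ \hline
nice hinge & High moment symmetrization and contraction, the Lewis weight moment bound of \cite{CP15}, union bound over dyadic shells, Bernstein's inequality & \cite{MMR21}\\ \hline
log, ReLU & Gaussian comparison, covering numbers, chaining, an $\ell_2$ subspace embedding & \cite{MO24}\\ \hline
$|z|$ & $L_p$ bound for a support function, moments of suprema & \cite{NSU26}\\ \hline
$|z|^p$ & Lifting to polynomials, matrix concentration & \cite{DK26}
\end{tabular}
\caption{Analyses of random sampling with near linear dependence on $d$. The last two rows concern homogeneous functions, for which one scale of $\beta$ suffices.}\label{tab:comp}
\end{table}

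\noindent\textbf{Theoretical Approach.} Let $\Delta(\beta)$ be the sampling error, and suppose for now that $f$ is $1$-Lipschitz with $f(0)=0$. We want $\Delta(\beta)$ to be small compared to $\norm{X\beta}_1+n$. A bound on the maximum of $\Delta$ over a ball is proportional to the radius, and so says little about points deep inside. The argument of \cite{MMR21} therefore treats each shell $\norm{X\beta}_1\approx2^j$ separately. It gets a small failure probability on each shell from a high moment of the maximum, for which it cites the Ledoux--Talagrand theorem \cite{LT91} and an estimate inside a proof of Cohen and Peng \cite{CP15}.

We instead take one large ball and study
\[
V=\max_{\norm{X\beta}_1\le R}\big[\Delta(\beta)-2\epsilon\norm{X\beta}_1\big]\ \ge 0 .
\]
An exchange argument (Lemma~\ref{lem:linear}) replaces $\Delta$ by a random linear function of $\beta$, leaving the penalty in place. That linear function and the penalty are both sums over the rows of $X$. Row $i$ makes a positive contribution only when one scalar sum of independent variables exceeds $\epsilon$, and the contribution is then at most proportional to the row's Lewis weight. By linearity of expectation, $\E V$ is exponentially small in the oversampling factor. Thus the penalty removes the need for both the shells and the high moments. Outside the ball, $f$ is homogeneous up to a negligible error, and we rescale.

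\subsection{Related Work}

We keep the outer plan of \cite{MMR21}: prove an additive bound, treat $f(0)$ through the total sample weight, compare $f$ to the ReLU at large scales, and pass to relative error using $\mu(X)$. We replace the probabilistic core, and use none of their lemmas.

\smallskip
\noindent\textbf{Lewis Weight Sampling.} The use of Lewis's change of density \cite{Lew78} together with contraction is due to Talagrand \cite{Tal90}. Cohen and Peng \cite{CP15} give an elementary moment bound for matrices with uniformly small Lewis weights, and reduce to that case by adjoining an auxiliary matrix to the sample; see also \cite{PPP21}. The closest analysis to ours is that of Neumayer, Sch\"afer, and Ullrich \cite{NSU26}. They discretize $L_1$ norms from independent samples by working directly in the Lewis basis, through an $L_p$ bound on the support function of the unit ball and moment estimates for suprema. Testing a random vector against the Lewis directions, as we do in \eqref{eq:rows}, comes from this line of work. Substituting such moment estimates into \cite{MMR21} would still leave the high moment contraction and the shells in place.

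\smallskip
\noindent\textbf{Penalized Maxima.} Localizing an empirical process by subtracting a penalty is the idea behind the offset Rademacher complexity of Liang, Rakhlin, and Sridharan \cite{LRS15}, where the penalty is quadratic. The statement of Lemma~\ref{lem:linear} is not new. It follows from symmetrization and the first moment contraction inequality in the form of Meir and Zhang \cite{MZ03}, and our proof performs these two steps together. What we add is the observation that an $\ell_1$ penalty cancels the linearized error row by row.

\smallskip
\noindent\textbf{Other Related Work.} Woodruff and Yasuda \cite{WY23} apply the theorem of \cite{MMR21} in the online setting. For the logistic loss and the ReLU, Munteanu and Omlor \cite{MO24} improve $\mu(X)^2$ to $\mu(X)$, using a different distribution and more logarithmic factors. We do not recover that improvement. Dai and Kosov \cite{DK26} give an analysis of $\ell_p$ sampling for $p\le2$ that avoids chaining by passing to random operators.

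\section{Preliminaries}

\noindent\textbf{Notation.} Our statements depend on $X\neq0$ only through its column space, so we assume that $X$ has rank $d$. Given sampling values $p_1,\ldots,p_n>0$ with integer sum $m$, we draw $i_1,\ldots,i_m$ independently with $\Pr[i_j=i]=p_i/m$, and set $w_j=1/p_{i_j}$.\footnote{The ReLU results also allow $p_i=0$ when $x_i=0$, since such rows can be deleted.} The sampling error is
\[
\Delta_f(\beta)=\sum_{j=1}^m w_j\,f(\ip{x_{i_j}}{\beta})-\sum_{i=1}^n f(\ip{x_i}{\beta}).
\]
Throughout, $\epsilon,\delta\in(0,1)$, and the oversampling factor is
\[
K=K(\epsilon)=\frac4{\epsilon^2}\ln\frac{16d}{\epsilon^2\delta}.
\]
Whenever $\mu(X)$ appears we assume it is finite. Applying Def.~\ref{def:mu} to both $\beta$ and $-\beta$ shows that $\mu(X)\ge1$ and
\begin{align}\label{eq:mu}
\norm{X\beta}_1\le2\mu(X)\cdot\norm{(X\beta)^+}_1 .
\end{align}

\begin{definition}[$\ell_1$ Lewis Weights \cite{Lew78,CP15}]
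The Lewis weights of $X$ are the unique $\tau_1,\ldots,\tau_n\ge0$ satisfying $\tau_i^2=x_i^TM^{-1}x_i$, where $M=\sum_{i:x_i\ne0}x_ix_i^T/\tau_i$.
\end{definition}

Replacing $X$ by $XM^{-1/2}$ changes neither the column space nor the weights, so we assume $M=I$. Then $x_i=\tau_iu_i$ for unit vectors $u_i$ with $\sum_i\tau_iu_iu_i^T=I$. It follows that
\begin{align}\label{eq:lewis}
\sum_{i=1}^n\tau_i=d,\qquad \beta=\sum_{i=1}^n\ip{x_i}{\beta}\,u_i,\qquad |\ip{x_i}{\beta}|\le\tau_i\norm{\beta}_2\le\tau_i\norm{X\beta}_1 .
\end{align}
The first identity comes from taking the trace, and the second from multiplying by $\beta$. The final inequality is the triangle inequality applied to the second identity.

\medskip
\noindent\textbf{Basic probabilistic facts.} We use two standard facts and prove both.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $Y_1,\ldots,Y_m$ be independent, with $|Y_j|\le1/K$ and $\sum_j\E Y_j^2\le1/K$. Let $T=\sum_j(Y_j-\E Y_j)$. Then $\Pr[|T|>\epsilon]$ and $\E(|T|-\epsilon)^+$ are both at most $\epsilon^2\delta/(8d)$.
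\end{lemma}
\begin{proof}
Let $\lambda=K\epsilon/2$, so $1\le\lambda\le K$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\E e^{\pm\lambda Y_j}\le\exp(\pm\lambda\E Y_j+\lambda^2\E Y_j^2)$, and hence $\E e^{\pm\lambda T}\le e^{\lambda^2/K}$. Both quantities are at most
\[
\E e^{\lambda(|T|-\epsilon)}\le2e^{\lambda^2/K-\lambda\epsilon}=2e^{-K\epsilon^2/4}=\epsilon^2\delta/(8d).\qedhere
\]
\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
Let $B\subset\R^d$ be nonempty and compact, and let $G:B\to\R$ be continuous. Let $(h_1,v_1),\ldots,(h_m,v_m)$ be independent random pairs, each taking finitely many values, where $h_j:B\to\R$ and $v_j\in\R^d$ satisfy $|h_j(\beta)-h_j(\beta')|\le|\ip{v_j}{\beta-\beta'}|$ on $B$. Let $Z=\sum_j\sigma_jv_j$, for uniform signs $\sigma_j$ independent of each other and of the pairs. Then
\[
\E\max_{\beta\in B}\Big[G(\beta)+\sum_{j=1}^m\big(h_j(\beta)-\E h_j(\beta)\big)\Big]\le\E\max_{\beta\in B}\big[G(\beta)+2\ip{Z}{\beta}\big].
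\]
\end{lemma}
\begin{proof}
It suffices to treat $m=1$. We can then replace the summands one at a time, conditioning on all the others and absorbing them into $G$.

Drop the index and let $\bar h(\beta)=\E h(\beta)$. Choose a maximizer $b$ of $G+h-\bar h$ as a function of $h$, and let $(h',b')$ be an independent copy of $(h,b)$. Then $\E G(b)=\E G(b')$ and $\E\bar h(b)=\E h'(b)=\E h(b')$. So the left side equals
\[
\E\big[\tfrac12G(b)+\tfrac12G(b')+h(b)-h(b')\big].
\]
Pick $s\in\{-1,1\}$ with $s\ip{v}{b-b'}\ge0$. Whichever sign this is, the expression in brackets is at most
\[
\tfrac12\big[G(b)+2s\ip{v}{b}\big]+\tfrac12\big[G(b')-2s\ip{v}{b'}\big]\le\frac12\sum_{\sigma=\pm1}\max_{\beta\in B}\big[G(\beta)+2\sigma\ip{v}{\beta}\big].
\]
Taking expectations proves the claim.
\end{proof}

\section{Warm Up: The ReLU Loss}

The ReLU needs no uniform sampling, and its analysis already contains the main step.

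\begin{theorem}[ReLU -- Additive Error]\label{thm:relu}
If $p_i\ge K(\epsilon)\cdot\tau_i$ for all $i$, then with probability at least $1-\delta$ we have $|\Delta_{\relu}(\beta)|\le3\epsilon\norm{X\beta}_1$ for all $\beta\in\R^d$.
\end{theorem}

\begin{corollary}[ReLU -- Relative Error]\label{cor:relu}
If $p_i\ge K\big(\frac{\epsilon}{6\mu(X)}\big)\cdot\tau_i$ for all $i$, then \eqref{eq:rel} holds for $f=\relu$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Here $F(\beta)=\norm{(X\beta)^+}_1$, so combine Theorem~\ref{thm:relu} with \eqref{eq:mu}.
\end{proof}

By positive homogeneity, Theorem~\ref{thm:relu} only has to be checked when $\norm{X\beta}_1=1$. It therefore follows from the case $f=\relu$, $L=R=1$ of the next lemma.

\begin{lemma}[Lipschitz Losses on a Ball]\label{lem:ball}
Fix $L,R>0$ and an $L$-Lipschitz function $f:\R\to\R$. If $p_i\ge K\tau_i$ for all $i$, then with probability at least $1-\delta/2$,
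\[
|\Delta_f(\beta)-\Delta_f(0)|\le L\big(2\epsilon\norm{X\beta}_1+\epsilon^2R\big)\qquad\text{whenever }\norm{X\beta}_1\le R .
\]
\end{lemma}
\begin{proof}
Replacing $f$ by $(f-f(0))/L$, we may assume $L=1$ and $f(0)=0$. Let $B=\{\beta:\norm{X\beta}_1\le R\}$ and
\[
V=\max_{\beta\in B}\big[\Delta_f(\beta)-2\epsilon\norm{X\beta}_1\big].
\]
Taking $\beta=0$ shows that $V\ge0$. Lemma~\ref{lem:linear}, with $h_j(\beta)=w_jf(\ip{x_{i_j}}{\beta})$ and $v_j=w_jx_{i_j}$, gives
\[
\E V\le2\E\max_{\beta\in B}\big[\ip{Z}{\beta}-\epsilon\norm{X\beta}_1\big],\qquad Z=\sum_{j=1}^m\sigma_jw_jx_{i_j}.
\]
We compare the two terms row by row. By \eqref{eq:lewis}, every $\beta\in B$ satisfies
\begin{align}\label{eq:rows}
\ip{Z}{\beta}-\epsilon\norm{X\beta}_1\le\sum_{i=1}^n|\ip{x_i}{\beta}|\,\big(|\ip{Z}{u_i}|-\epsilon\big)\le R\sum_{i=1}^n\tau_i\,\big(|\ip{Z}{u_i}|-\epsilon\big)^+ .
\end{align}
For a fixed unit vector $u$, the variable $\ip{Z}{u}$ is a sum of the independent mean zero terms $Y_j=\sigma_jw_j\ip{x_{i_j}}{u}$. These satisfy $|Y_j|\le\tau_{i_j}/p_{i_j}\le1/K$ and
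\[
\sum_{j=1}^m\E Y_j^2=\sum_{i=1}^n\frac{\tau_i^2\ip{u_i}{u}^2}{p_i}\le\frac1K\sum_{i=1}^n\tau_i\ip{u_i}{u}^2=\frac1K .
\]
So Lemma~\ref{lem:chernoff} applies to each term of \eqref{eq:rows}, and
\[
\E V\le2R\cdot d\cdot\frac{\epsilon^2\delta}{8d}=\frac\delta4\cdot\epsilon^2R .
\]
By Markov's inequality, $\Pr[V>\epsilon^2R]\le\delta/4$. The same bound for $-f$ gives the other direction.
\end{proof}

\section{Extension to Nice Hinge Functions}

Lemma~\ref{lem:ball} does not require $f$ to be homogeneous. For a general loss it remains only to bound $\Delta_f(0)$ and to get outside the ball.

\begin{definition}[Nice Hinge Function \cite{MMR21}]\label{def:nice}
A function $f:\R\to[0,\infty)$ is an $(L,a_1,a_2)$-nice hinge function if it is $L$-Lipschitz, $|f(z)-z^+|\le a_1$ on $\R$, and $f(z)\ge a_2$ on $[0,\infty)$.
\end{definition}

\begin{theorem}[Nice Hinge Function -- Additive Error]\label{thm:hinge}
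Let $f$ be an $(L,a_1,a_2)$-nice hinge function. If $p_i\ge K(\epsilon)\cdot\max(\tau_i,1/n)$ for all $i$, then with probability at least $1-\delta$,
\[
|\Delta_f(\beta)|\le10\epsilon\,\big(L\norm{X\beta}_1+a_1n\big)\qquad\text{for all }\beta\in\R^d .
\]
\end{theorem}
\begin{proof}
Note that $L\ge1$, since $f(z)\ge z-a_1$ for arbitrarily large $z$. If $a_1=0$ then $f=\relu$ and Theorem~\ref{thm:relu} applies. Otherwise set $R=a_1n/(\epsilon L)>0$.

Let $W=\sum_jw_j$, which has mean $n$. The variables $Y_j=w_j/n$ satisfy $|Y_j|\le1/K$ and $\sum_j\E Y_j^2=\sum_i1/(n^2p_i)\le1/K$. So by Lemma~\ref{lem:chernoff}, $|W-n|\le\epsilon n$ with probability at least $1-\delta/2$. Assume that this event and the event of Lemma~\ref{lem:ball} both occur.

\smallskip
\noindent\textbf{Inside the Ball.} We have $|\Delta_f(0)|=f(0)\,|W-n|\le\epsilon a_1n$ and $L\epsilon^2R=\epsilon a_1n$. Hence
\begin{align}\label{eq:inside}
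|\Delta_f(\beta)|\le2\epsilon\,\big(L\norm{X\beta}_1+a_1n\big)\qquad\text{whenever }\norm{X\beta}_1\le R .
\end{align}

\noindent\textbf{Outside the Ball.} Suppose $\norm{X\beta}_1=tR$ with $t>1$, so that $ta_1n=\epsilon L\norm{X\beta}_1$. Both $f(z)$ and $tf(z/t)$ are within $ta_1$ of $z^+$. Using \eqref{eq:inside} at $\beta/t$, and $W\le2n$,
\[
|\Delta_f(\beta)|\le t\,|\Delta_f(\beta/t)|+2ta_1(W+n)\le2\epsilon L\norm{X\beta}_1+8ta_1n=10\epsilon L\norm{X\beta}_1 .\qedhere
\]
\end{proof}

\subsection{From Additive to Relative Error}

\begin{corollary}[Nice Hinge Function -- Relative Error]\label{cor:hinge}
Let $f$ be an $(L,a_1,a_2)$-nice hinge function with $a_2>0$, and let $\rho=a_1/a_2$. If
\[
p_i\ge K\Big(\frac{\epsilon}{90L\rho^2\mu(X)}\Big)\cdot\max(\tau_i,1/n)\qquad\text{for all }i,
\]
then \eqref{eq:rel} holds with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
We have $\rho\ge1$, since $a_2\le f(0)\le a_1$. For every $z\in\R$,
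\[
z^+\le2\rho f(z)\qquad\text{and}\qquad a_1\le\rho\,\big(f(z)+L|z|\big).
\]
For $z\ge0$ these follow from $a_1\le\rho f(z)$ and $z\le f(z)+a_1$. For $z<0$ they follow from $f(z)\ge0$ and $a_2\le f(0)\le f(z)+L|z|$. Summing over the entries of $X\beta$ and using \eqref{eq:mu},
\[
\norm{X\beta}_1\le4\rho\,\mu(X)F(\beta),\qquad a_1n\le\rho\,\big(F(\beta)+L\norm{X\beta}_1\big)\le5L\rho^2\mu(X)F(\beta).
\]
Thus $L\norm{X\beta}_1+a_1n\le9L\rho^2\mu(X)F(\beta)$, and Theorem~\ref{thm:hinge} gives the claim.
\end{proof}

Both the hinge loss ($a_1=a_2=1$) and the logistic loss ($a_1=a_2=\ln2$) have $L=\rho=1$. Since $\sum_i\max(\tau_i,1/n)\le d+1$, choosing each $p_i$ within a constant factor of its lower bound gives the sample size stated in the introduction.

\medskip
\noindent\textbf{Recovering the Original Statements.} Theorem~5, Corollary~6, Theorem~8, and Corollary~9 of \cite{MMR21} each assume an oversampling factor of at least $c\,\eta^{-2}\ln(m/\delta)$, for a large absolute constant $c$. Here $\eta$ is, respectively,
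\[
\epsilon,\qquad\frac{\epsilon}{\mu(X)},\qquad\frac{\epsilon}{\max(1,L,a_1)},\qquad\frac{\epsilon}{\max(1,L,a_1,1/a_2)^5\,\mu(X)} .
\]
(As usual we read their logarithms as being at least $1$, which is automatic for $\epsilon,\delta\le1/3$.) Summing the hypothesis over $i$ gives $m\ge cd/\eta^2$. The factor is therefore at least $K(\eta/90)$ once $c\ge16\cdot90^2$. Since $L\rho^2\le\max(1,L,a_1,1/a_2)^5$, the four statements follow from Theorem~\ref{thm:relu}, Corollary~\ref{cor:relu}, Theorem~\ref{thm:hinge}, and Corollary~\ref{cor:hinge} in turn.

\end{document}
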